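# A fourth-root law for the communication cost of Hermitian eigenvalue problems on distributed meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

Chebyshev filtered subspace iteration computes the lowest $n$ eigenvectors of a sparse Hermitian pencil with about $\gamma^{-1/2}$ block products, where $\gamma$ is the relative spectral gap. A processor with $s$ interface nodes therefore sends about $ns\gamma^{-1/2}$ numbers. We show that this volume is far from optimal, and determine the optimum. We consider nearest-neighbour pencils on a grid of fixed dimension $D\ge2$, divided into $q^D$ cubes of side $L$. The overlap matrix is well conditioned, the position of the gap is known, and local arithmetic is exact and free. Suppose that $\gamma\le c(qL)^{-2}$, that $\sqrt n\,\gamma^{-1/4}\le L$, that there are at least five complex unknowns per node, and that the tolerance is a sufficiently small fixed power of $1/L$. Then the worst-case number of bits per processor is $s\sqrt n\,\gamma^{-1/4}$, up to polylogarithmic factors. The upper bound comes from a filtered iteration with a random start, which exchanges a layer of matrix entries once and then works with residuals supported on the interfaces. The lower bound holds for all randomized protocols, whatever their messages contain.

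**Keywords:** Hermitian generalized eigenproblems, Chebyshev filtering, communication complexity, domain decomposition

## 1. Introduction

Large Hermitian eigenproblems from finite-element and finite-difference discretizations are usually solved by distributing the mesh among processors. Chebyshev filtered subspace iteration (ChFSI) [1] suits this setting because its main operation is a sparse block product. Each product, however, requires a halo exchange. The residual-based variant R-ChFSI of Kodali, Ramakrishnan and Motamarri [2] tolerates inexact products, and its largest reported speedups use 16-bit halo messages. Later work continues to compress the communication [3]. It is natural to ask how little communication an eigensolver on a mesh really needs.

The available results do not settle this. Matrix powers kernels [4, 5] merge $h$ exchanges into one that is $h$ layers deep, which saves latency but not volume. Lower bounds on matrix–vector products [6, 7] do not apply to processors that can read and transmit matrix entries. In distributed optimization, Tsitsiklis and Luo [8] proved bit lower bounds of the order of the output size, and Arjevani and Shamir [9] obtained the Chebyshev number of rounds under a linear span assumption. Ghadiri et al. [10] study bit complexity for general regression problems. Alimisis et al. [11] give a quantized eigensolver whose cost is nearly linear in the inverse gap. These bit and round bounds do not use mesh locality.

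In this work we prove that, under the hypotheses of Theorem 2.3, the optimal traffic per interface node is the *square root* of that of Chebyshev filtering. To our knowledge, neither the upper nor the lower bound was known.

The algorithm rests on two observations. First, a resolvent with pole at distance $h^{-2}$ from the unwanted spectrum has range about $h$, up to a term of rank $n$. Second, such a resolvent can be applied without sending a layer of depth $h$ of the vector, because a preliminary local solve leaves a residual only on the interfaces. Matrix entries then cost $sh$, vectors cost $ns\gamma^{-1/2}/h$, and balancing the two gives the law. The ingredients have precedents in polynomial decay estimates [12], restricted Schwarz methods and harmonic overlap [13, 14], coarse spaces built from random vectors [15, 16], and rational filtering with domain decomposition [17]. The outer iteration and its analysis follow [18, 19].

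The lower bound is a reduction from the Gap-Hamming problem [20] through eigenvalue counting, a distributed task studied in [21]. It uses Newman's rational approximation [22], a chain of equations resembling domain-wall fermions [23], Cayley splittings as in [24], and the encoding of a circuit in a ground state [25].

Section 2 defines the model and states the main theorem. Sections 3 and 4 prove the upper and lower bounds, with two constructions deferred to the Appendix. Section 5 discusses consequences and limitations.

## 2. Mathematical Background

### 2.1. Local eigenvalue problems

Fix $D\ge2$, an integer $\nu\ge1$ and $\kappa\ge1$. The grid $\{1,\dots,qL\}^D$, $q\ge2$, carries $\nu$ complex unknowns per node, so $m=\nu(qL)^D$. It is divided into $P=q^D$ cubes $\Omega_p$ of side $L$, and we put $s=L^{D-1}$. Two nodes are *adjacent* if their $\ell_\infty$ distance is at most one. A matrix is *local* if it couples only adjacent nodes.

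**Definition 2.1.** Let $0<\gamma\le1$. A pencil $Au=\lambda Bu$ with eigenvalues $\lambda_1\le\dots\le\lambda_m$ is *admissible* if $A,B$ are local and Hermitian, and
$$\|A\|\le1,\qquad I\preceq B\preceq\kappa I,\qquad \lambda_n\le\lambda_T-\gamma,\qquad\lambda_{n+1}\ge\lambda_T .$$
The span of its lowest $n$ eigenvectors is denoted by $\mathcal S$.

The numbers $n,\gamma,\lambda_T$ and a tolerance $0<\tau\le1/2$ are known to all processors. The threshold $\lambda_T$ is also an input of ChFSI.

**Definition 2.2.** Processor $p$ holds the rows of $A$ and $B$ that belong to $\Omega_p$. The processors share random numbers, compute exactly, and exchange bits. A protocol *solves the problem* if, for every admissible pencil, with probability at least $2/3$, they output their rows of a rank-$n$ matrix $Y\in\mathbb C^{m\times n}$ with
$$\sin\angle(\operatorname{range}Y,\mathcal S)\le\tau .$$
Here $\angle$ is the largest principal angle in the $B$-inner product. The *cost* is the worst-case total number of bits divided by $P$.

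Our algorithm uses point-to-point messages on a fixed schedule. The lower bound holds even if every bit is heard by all processors and the next speaker depends on the earlier messages.

### 2.2. Main result

Positive constants $c,C$ depend only on $D,\nu,\kappa$ and on exponents declared fixed. We write $\Theta=m/(\gamma\tau)$, and $\widetilde O$ hides a factor $C\log^C\Theta$. The symbols $\dagger$ and $+$ denote the conjugate transpose and the pseudoinverse. Gaussian matrices have independent standard complex entries unless stated otherwise.

**Theorem 2.3.** *Let $\nu\ge5$. There are constants $c_0,a_0,L_0$ with the following property. Suppose that $L\ge L_0$,*
$$\gamma\le c_0(qL)^{-2},\qquad \sqrt n\,\gamma^{-1/4}\le L, \tag{1}$$
*and $\tau=L^{-a}$ for a fixed $a\ge a_0$. Then the least cost $\chi$ of a protocol that solves the problem satisfies*
$$\frac{c\,s\sqrt n\,\gamma^{-1/4}}{\log^{18}L}\ \le\ \chi\ \le\ C\,s\sqrt n\,\gamma^{-1/4}\log^CL .$$

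The first condition in (1) says that the gap is at most of the order of the lowest gap of the grid Laplacian. The second says that the stated cost does not exceed the number of nodes in a cube.

## 3. Filtered Subspace Construction from Interface Residuals

Put $K=A-\lambda_TB$ and $K_\eta=K-i\eta B$ for real $\eta\ne0$. The matrix $K$ has $n$ negative eigenvalues and norm at most $\kappa'=1+\kappa$. A subscript $V$ denotes the principal submatrix on a set of nodes $V$, and $n_V$ is the number of negative eigenvalues of $K_V$. Taking imaginary parts of quadratic forms gives $\|K_{\eta,V}^{-1}\|\le1/|\eta|$.

### 3.1. Locality of the resolvent up to low rank

**Lemma 3.1.** *Let $0<|\eta|\le2$ and $0<\xi<1/2$. There is a polynomial $\psi$ in two noncommuting variables, of degree at most $C|\eta|^{-1/2}\log^2(4/(\xi|\eta|))$, such that for every $V$ the matrix*
$$K_{\eta,V}^{-1}-\psi(K_V,B_V)$$
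*is within $\xi$ of a matrix of rank at most $n_V$.*

*Proof.* We omit the subscript $V$. Let $\xi_0=\xi|\eta|/(4\kappa)$. A truncated Neumann series gives a polynomial $\pi$ of degree $O(\log(1/\xi_0))$ with $0\le1-x\pi(x)\le\xi_0$ on $[1,\kappa]$. Then $F=\pi(B)$ satisfies $0\prec F\preceq I$ and $\|F^{-1}-B\|\le2\kappa\xi_0$. By the resolvent identity, $K_\eta^{-1}$ is within $\xi/2$ of
$$(K-i\eta F^{-1})^{-1}=F^{1/2}(\widehat K-i\eta)^{-1}F^{1/2},\qquad \widehat K=F^{1/2}KF^{1/2}.$$
By the law of inertia, all but $n_V$ eigenvalues of $\widehat K$ lie in $[0,\kappa']$.

With $T_p$ the Chebyshev polynomial, define the polynomial
$$\varphi(x)=\frac1{x-i\eta}\left(1-\frac{T_p(1-2x/\kappa')}{T_p(1-2i\eta/\kappa')}\right).$$
We have $|T_p(1-2i\eta/\kappa')|\ge\sinh(cp\sqrt{|\eta|})$. Hence $\varphi$ is within $\xi/2$ of $1/(x-i\eta)$ on $[0,\kappa']$ for some $p=O(|\eta|^{-1/2}\log(1/\xi_0))$. Take
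$$\psi(K,B)=F^{1/2}\varphi(\widehat K)F^{1/2}=\varphi(FK)F .$$
The negative eigenvalues contribute a term of rank at most $n_V$. Neither $\pi$ nor $\varphi$ depends on $V$. ∎

A low-rank error can be corrected without knowing it in advance.

**Lemma 3.2.** *Let $T=K_{\eta,V}$ with $\gamma\le|\eta|\le2$. Suppose that $T^{-1}-\mathcal P=\Delta_0+\Delta_1$, where $\operatorname{rank}\Delta_0\le r\le m$ and $\|\Delta_1\|\le\xi$. Let $G$ be Gaussian with $r$ columns, and put $W=(I-\mathcal PT)G$. Except with probability $\Theta^{-5}$, for every $b$ the minimizer $z$ of*
$$\|T(\mathcal Pb+Wz)-b\|^2+\xi^2\|z\|^2 \tag{2}$$
*satisfies $\|\mathcal Pb+Wz-T^{-1}b\|\le\xi\Theta^C\|b\|$. The constant does not depend on $\xi$ or $\mathcal P$.*

*Proof.* Let $Q$ be an orthonormal basis of $\operatorname{range}(\Delta_0T)^\dagger$. By Lemma A.1, with the stated probability $Q^\dagger G$ has full row rank and $\|G\|,\|(Q^\dagger G)^+\|\le\Theta^C$. Put $z_0=(Q^\dagger G)^+Q^\dagger T^{-1}b$. Then $\Delta_0TGz_0=\Delta_0b$. Since $W=(\Delta_0+\Delta_1)TG$,
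$$\mathcal Pb+Wz_0-T^{-1}b=\Delta_1(TGz_0-b).$$
Thus the minimum of (2) is at most $(\xi\Theta^C\|b\|)^2$. The claim follows from $\|T^{-1}\|\le1/\gamma$. ∎

### 3.2. Residual-based application of the resolvent

**Proposition 3.3.** *Let $n\le s$, $1\le h\le\min\{L,\gamma^{-1/2}\}$ and $h^{-2}\le|\eta|\le2$, and fix $a>0$. There is a set-up phase using $\widetilde O(s(h+n))$ bits per processor, which fails with probability at most $\Theta^{-5}$. After it, for any distributed $b$ with $\|b\|\le C$, the vector $K_\eta^{-1}b$ can be computed to error $\Theta^{-a}$ with $\widetilde O(s)$ bits per processor.*

*Proof.* Apply Lemma 3.1 with $\xi$ a sufficiently small fixed power of $1/\Theta$. Let $\ell=O(h\log^2\Theta)$ bound the degree of $\psi$, and let $\Omega_p^+$ consist of the nodes within distance $\ell$ of $\Omega_p$. Define
$$(\mathcal Jb)|_{\Omega_p}=K_{\eta,\Omega_p}^{-1}\,b|_{\Omega_p},\qquad (\mathcal Rb)|_{\Omega_p}=\Big(K_{\eta,\Omega_p^+}^{-1}\,b|_{\Omega_p^+}\Big)\Big|_{\Omega_p},$$
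$$\mathcal P=\mathcal J+\mathcal R\,(I-K_\eta\mathcal J). \tag{3}$$

*Rank of the error.* A path of length at most $\ell$ that starts in $\Omega_p$ stays in $\Omega_p^+$. Thus the rows of $\psi(K,B)$ on $\Omega_p$ are those of $\psi(K_{\Omega_p^+},B_{\Omega_p^+})$, extended by zero. Apply Lemma 3.1 to the whole grid and to every $\Omega_p^+$. It follows that $K_\eta^{-1}-\mathcal R$ is within $(P+1)\xi$ of a matrix of rank at most $n+\sum_pn_{\Omega_p^+}$.

Group the cubes by their indices modulo $2\lceil\ell/L\rceil+2$ in every direction. Within a group the sets $\Omega_p^+$ are mutually nonadjacent, so the direct sum of their submatrices is a principal submatrix of $K$. By interlacing, it has at most $n$ negative eigenvalues. The total rank is therefore at most
$$r=\min\big\{m,\ n+(2\lceil\ell/L\rceil+2)^Dn\big\}=\widetilde O(n).$$
Since $K_\eta^{-1}-\mathcal P=(K_\eta^{-1}-\mathcal R)(I-K_\eta\mathcal J)$, Lemma 3.2 applies with $CP\xi/\gamma$ in place of $\xi$. It gives the required accuracy.

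*Numbers exchanged.* The matrix entries on $\Omega_p^+\setminus\Omega_p$ are sent once and amount to $\widetilde O(sh)$ numbers. Computing $\mathcal Jb$ needs no communication, and a product with $K_\eta$ needs one halo exchange.

The residual $b-K_\eta\mathcal Jb$ vanishes except on the $O(s)$ boundary nodes of each cube. Each $\Omega_p^+$ meets $\widetilde O(1)$ cubes. Hence applying $\mathcal P$ takes $\widetilde O(s)$ numbers per processor, although the overlap has depth $\ell$.

Inner products are summed and returned along a spanning tree of bounded degree. Forming $W$, $K_\eta W$ and the normal matrix of (2) takes $\widetilde O(rs+r^2)=\widetilde O(ns)$ numbers. Each later solve takes $\widetilde O(s+r)=\widetilde O(s)$ numbers.

*Rounding.* The result is obtained from the data by a bounded number of matrix sums, products and inversions, counting the local solves as block diagonal operations. All matrices involved, including the inverses, have norm at most $\Theta^C$. For the normal matrix this is due to the regularization in (2). Thus rounding each transmitted number to $O(\log\Theta)$ bits changes the result by at most $\Theta^{-a}/2$. ∎

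### 3.3. The filtered iteration

Let $\eta_j=2^jh^{-2}$ for all $j\ge0$ with $\eta_j\le2$, and put
$$M=I-\frac14\sum_j\eta_j\big(K_{\eta_j}^{-1}+K_{-\eta_j}^{-1}\big)B .$$
This matrix has the eigenvectors of the pencil. With $u=\lambda_T-\lambda\in[-2,2]$, its eigenvalues are $1+f(u)/2$, where
$$f(u)=\sum_j\frac{\eta_ju}{u^2+\eta_j^2},\qquad |f(u)|\le\sum_j\min\Big\{\frac{|u|}{\eta_j},\frac{\eta_j}{|u|}\Big\}\le4 .$$
If $\gamma\le u\le\eta_0$, the first term is at least $\gamma h^2/2$. If $u>\eta_0$, some $j$ has $\eta_j\le u\le2\eta_j$, and that term is at least $2/5$. Consequently
$$\text{the unwanted eigenvalues of }M\text{ lie in }[-1,1],\quad\text{and the wanted ones in }[1+g,3],\qquad g=\gamma h^2/6. \tag{4}$$
The gap has grown by a factor of order $h^2$, while a product still costs $\widetilde O(s)$ bits per vector.

> **Algorithm 1.** Chebyshev filtering with interface residuals
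>
> **INPUTS:** $A,B,n,\lambda_T,\gamma,\tau$ and the depth $h$.
> **OUTPUT:** A basis $Y$ of the approximate eigenspace.
>
> **Step 0.** Perform the set-up of Proposition 3.3 for every shift $\pm\eta_j$. Draw a Gaussian matrix $Z=\begin{bmatrix}Y\\Y'\end{bmatrix}\in\mathbb C^{2m\times n}$.
>
> Repeat $\lceil Cg^{-1/2}\log\Theta\rceil$ times:
>
> **Step 1.** Set $Z\leftarrow Z(Z^\dagger Z)^{-1/2}$, all processors using the same rounded Gram matrix.
>
> **Step 2.** Set $(Y,Y')\leftarrow(2MY-Y',\,Y)$, applying $M$ by Proposition 3.3.

**Theorem 3.4.** *Let $n\le s$ and $1\le h\le\min\{L,\gamma^{-1/2}\}$. Algorithm 1 solves the problem, and every processor sends and receives*
$$\widetilde O\Big(sh+\frac{ns}{h\sqrt\gamma}\Big)\ \text{bits}.$$

*Proof.* The bit count follows from Proposition 3.3, since there are $O(\log\Theta)$ shifts, $n^2\le ns$ and $h\sqrt\gamma\le1$.

For convergence, use the $B$-norm on both halves of $\mathbb C^{2m}$. Step 2 applies
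$$\mathcal C=\begin{bmatrix}2M&-I\\I&0\end{bmatrix}.$$
Both $\mathcal C$ and its inverse have bounded norm, and the initial Gaussian matrix has condition number at most $\Theta^C$ with high probability. Thus $O(\log\Theta)$ bits per Gram entry keep the singular values of $Z$ in $[1/2,2]$ after Step 1. That step does not change the range of $Z$.

Put $\beta=\sqrt g/4$. By (4), each wanted eigenvector $u$ gives eigenvectors $(\varrho^{\pm1}u,u)$ of $\mathcal C$, with eigenvalues $\varrho^{\pm1}$ and $1+4\beta\le\varrho\le6$. Let $\mathcal G$ be the span of the $n$ growing eigenvectors, which are orthogonal. Let $\mathcal N$ be the complementary invariant subspace. The projections in the splitting $v=v_{\mathcal G}+v_{\mathcal N}$ have norm at most $C/\beta$.

The entries of the powers of each $2\times2$ block of $\mathcal C$ are Chebyshev polynomials of the second kind, so $\|\mathcal C^k|_{\mathcal N}\|\le2(k+1)$. On $\mathcal N$ define
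$$|v|=\sup_{k\ge0}(1+\beta)^{-k}\|\mathcal C^kv\|.$$
Then $\|v\|\le|v|\le(C/\beta)\|v\|$ and $|\mathcal Cv|\le(1+\beta)|v|$.

Let $t$ be the supremum of $|v_{\mathcal N}|/\|v_{\mathcal G}\|$ over nonzero $v\in\operatorname{range}Z$. Initially $t\le\Theta^C$ with probability at least $0.9$, by Lemma A.1 applied to the projection of $Z$ on $\mathcal N^\perp$. Step 2 maps $v$ to $\mathcal Cv+e$ with $\|e\|\le\Theta^{C-a}\|v\|$, and $\|v\|\le(1+t)\|v_{\mathcal G}\|$. For $a$ large, both $|e_{\mathcal N}|$ and $\|e_{\mathcal G}\|$ are at most $\frac12\beta\tau\|v_{\mathcal G}\|$ while $t$ obeys its initial bound. Therefore
$$t_{\rm new}\le\frac{(1+\beta)t+\beta\tau/2}{1+3\beta}\le\frac{1+2\beta}{1+3\beta}\max\{t,\tau/2\}.$$
The initial bound persists, and $t\le\tau/2$ after $O(\beta^{-1}\log\Theta)$ steps.

The upper half of $v_{\mathcal G}$ lies in $\mathcal S$ and has norm at least $\|v_{\mathcal G}\|/\sqrt2$. Hence $Y$ has rank $n$ and $\sin\angle(\operatorname{range}Y,\mathcal S)\le\sqrt2\,t\le\tau$. ∎

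**Remark 3.5 (Local work).** The local inverses in (3) can themselves be applied by Lemma 3.2, with $\mathcal P=\psi(K_V,B_V)$ and $r=n$. The resulting errors are treated like rounding errors. Each local solve then uses $\widetilde O(h)$ sparse products. In exact arithmetic, Algorithm 1 thus needs only $\widetilde O(n\gamma^{-1/2})$ local sparse matrix–vector products per processor, the same order as ChFSI.

## 4. Lower Bound for Arbitrary Protocols

**Theorem 4.1.** *Let $\nu\ge5$, $L\ge L_0$ and $\tau\le L^{-a_0}$, and assume (1). Every protocol that solves the problem has cost*
$$\chi\ge c\,s\sqrt n\,\gamma^{-1/4}/\log^{18}L .$$
*This holds even if $B=I$, $A\succeq0$ and $\mathcal S=\ker A$.*

Call the cubes with a common first index a *slab*. Two parties, Alice and Bob, can run a protocol of cost $\chi$ with $P\chi$ bits, Alice simulating the odd slabs and Bob the even ones. We show that polylogarithmically many runs solve a large Gap-Hamming instance.

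Set
$$\Lambda=\log L,\quad w=\sqrt n\,\gamma^{-1/4},\quad d=\lfloor w/\Lambda^4\rfloor,\quad\delta=L^{-4D},\quad\theta=\delta/L^2 .$$
Let $a_1,\dots,a_J$ list the numbers $2^{-i}$, $0\le i\le\lceil\log_2(1/\delta)\rceil$, each repeated $\lceil\log_3(4/\theta)\rceil$ times. Thus $J\asymp\Lambda^2$. With a constant $C_0$ chosen in Appendix B, put
$$N=(4J+3)d,\quad\sigma=C_0N\sqrt\gamma,\quad n_0=\min\{n,N\},\quad k=\lfloor q/2\rfloor(qL)^{D-2}\lfloor qL/N\rfloor .$$
From (1) we get $\sqrt L\le w\le L$, $n\le L$ and $qL\le\gamma^{-1/2}\le L^2$. For large $L$ it follows that
$$N\le\frac{CL}{\Lambda^2},\qquad L^{-2}\le\sigma\le\frac C{\Lambda^2},\qquad\sigma d\le n_0,\qquad c\Lambda^2\le\frac{Ps}{6N}\le k\le L^{2D}. \tag{5}$$

### 4.1. From one eigenproblem to many linear systems

**Proposition 4.2.** *For $i=1,\dots,k$, let Alice and Bob hold skew-Hermitian $N\times N$ matrices $\Sigma_A^{(i)}$ and $\Sigma_B^{(i)}$ of norm at most $8$. Let Alice also hold $F^{(i)}\in\mathbb C^{N\times n_0}$ of norm at most $1/2$. After $O(\Lambda)$ runs of the protocol, with probability at least $1-1/L$, Alice knows all the matrices*
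$$\big(\sigma I+\Sigma_A^{(i)}+\Sigma_B^{(i)}\big)^{-1}F^{(i)}$$
*to error $\tau L^C$.*

*Proof.* See Appendix B. ∎

### 4.2. From linear systems to exact eigenvalue counts

Fix a public integer $j_0\in[d/2,d]$ and a constant $C_1$. A Hermitian $d\times d$ matrix $H$ is *regular* if:

1. it has no eigenvalue in $(-\delta,\delta)$;
2. for every $y>0$, it has at most $C_1(yd+\Lambda)$ eigenvalues in $[-y,y]$;
3. its number $j(H)$ of negative eigenvalues satisfies $|j(H)-j_0|\le\Lambda^2$.

**Proposition 4.3.** *For $i=1,\dots,k$, let Alice and Bob hold Hermitian matrices $H_A^{(i)}$ and $H_B^{(i)}$ of norm at most $1/2$, whose sum $H^{(i)}$ is regular. If $a_0$ is large enough, then after $O(\Lambda^{11})$ runs Alice knows every $j(H^{(i)})$, with probability $1-o(1)$ as $L\to\infty$.*

*Proof.* See Appendix C. ∎

### 4.3. Proof of Theorem 4.1

Let $Q=\lfloor c_1kd^2/\Lambda\rfloor$ for a small constant $c_1$. Alice and Bob receive $x,y\in\{\pm1\}^Q$. They must find the sign of $\rho=\langle x,y\rangle/Q$, given that $|\rho|\ge Q^{-1/2}$.

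They first sample $Cd^2$ coordinates, which estimates $\rho$ within $1/d$ with probability $0.95$. If the estimate exceeds $1/d$ in modulus, they output its sign. We may otherwise assume that $|\rho|\le2/d$.

They draw public independent $d\times d$ GUE matrices $\Gamma_t^{(i)}$, normalized as in Lemma A.2, and form
$$H_A^{(i)}=\frac18\Big(\sum_{t=1}^Q\frac{x_t\Gamma_t^{(i)}}{\sqrt{2Q}}-I\Big),\qquad H_B^{(i)}=\frac18\sum_{t=1}^Q\frac{y_t\Gamma_t^{(i)}}{\sqrt{2Q}} .$$
The sums $H^{(i)}$ are independent copies of $(\sqrt{1+\rho}\,\Gamma-I)/8$, with $\Gamma$ a GUE matrix. Let $\bar\jmath(E)$ be the expected number of eigenvalues of $\Gamma$ below $E$, and take $j_0=\lceil\bar\jmath(1)\rceil$.

By Lemma A.2, the hypotheses of Proposition 4.3 hold for all $i$ with probability $1-o(1)$:

- The norm bounds fail with probability at most $2ke^{-cd}$.
- Condition 1 fails with probability at most $Ckd\delta$.
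- Condition 2 follows, for large $C_1$, from Chernoff's bound at dyadic $y\in[1/d,1/20]$. Smaller $y$ follow by monotonicity, and larger $y$ are trivial.
- Condition 3 follows from Bernstein's inequality, because the count has mean $j_0+O(1)$ and variance $O(\Lambda)$.

Alice thus learns $\sum_ij(H^{(i)})$. This sum has mean $k\bar\jmath((1+\rho)^{-1/2})$ and variance at most $Ck\Lambda$. The mean differs from $k\bar\jmath(1)$ by at least $ckd/\sqrt Q$, in the direction opposite to the sign of $\rho$. By Chebyshev's inequality, comparison with $k\bar\jmath(1)$ errs with probability at most $CQ\Lambda/(kd^2)\le0.05$.

Lemma A.3 now gives
$$C\Lambda^{11}P\chi+Cd^2\ge cQ .$$
By (5), $d^2=o(Q)$ and $Q\ge cPsd^2/(N\Lambda)\ge cPsw/\Lambda^7$. Hence $\chi\ge csw/\Lambda^{18}$. ∎

## 5. Results and Discussion

*Proof of Theorem 2.3.* The lower bound is Theorem 4.1. Under (1) we have $n\le L\le s$, $w\le L\le\gamma^{-1/2}$ and $\log\Theta=O(\log L)$. Theorem 3.4 with $h=w$ gives the upper bound. ∎

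The table compares costs per processor, omitting logarithmic factors. Its last column is the case $D=3$, $q=2$, $n=1$ and $\gamma=c_0(2L)^{-2}$.

| Method | Cost | Example |
|---|---|---|
| Chebyshev filtering, one exchange per product | $ns\gamma^{-1/2}$ | $L^3$ |
| The same with a matrix powers kernel | $ns\gamma^{-1/2}$ | $L^3$ |
| Sending the whole local matrix | $sL$ | $L^3$ |
| Algorithm 1 under (1), and the lower bound | $s\sqrt n\,\gamma^{-1/4}$ | $L^{5/2}$ |

Theorem 3.4 also covers problems with many wanted eigenvectors, as in electronic structure. If $\gamma^{-1/2}\le\min\{n,L\}$ and $n\le s$, the choice $h=\gamma^{-1/2}$ costs $\widetilde O(ns)$. The entire eigensolve then has the volume of polylogarithmically many block halo exchanges. We do not claim a matching lower bound in that regime.

The lower bound is a worst case over local complex Hermitian matrices at inverse-polynomial tolerance. Particular differential operators may admit cheaper methods. The logarithmic factors have not been optimized, and rounding in the local arithmetic has not been analysed, so the results do not by themselves predict a practical speedup.

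## 6. Conclusion

Under the hypotheses of Theorem 2.3, computing $n$ eigenvectors on a distributed mesh takes $\sqrt n\,\gamma^{-1/4}$ bits per interface node, up to polylogarithmic factors. Shortening the halo words to a fixed low precision saves a constant factor. Exchanging matrix entries once and then working with interface residuals saves a polynomial factor, and no protocol saves a further polynomial factor. The optimal cost at constant tolerance, and for gaps larger than $(qL)^{-2}$, remains to be determined.

## Appendix A. Useful Lemmas

The following results are known.

**Lemma A.1** ([26, 27]). *Let $S$ be an $r\times j$ Gaussian matrix with $r\le j$. Then $\Pr(\|S^+\|>t)\le r/t^2$. If $r<j$, then $\mathbb E\|S^+\|_F^2=r/(j-r)$. By unitary invariance on both sides, for fixed $X,Y$,*
$$\mathbb E\|XS^+Y\|_F^2=\frac{\|X\|_F^2\|Y\|_F^2}{j(j-r)} .$$
*Also $\Pr(\|S\|>t\sqrt j)\le e^{-ct^2j}$ for $t\ge3$.*

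**Lemma A.2** ([28–30]). *Let $\Gamma$ be a $d\times d$ matrix from the Gaussian unitary ensemble (GUE), scaled to have limiting spectrum $[-2,2]$, with $d$ large. The number of its eigenvalues in an interval is distributed as a sum of independent Bernoulli variables. Uniformly for $E\in[1/2,3/2]$, the mean eigenvalue density at $E$ lies between $cd$ and $Cd$, and the number of eigenvalues below $E$ has variance at most $C\log d$. Moreover $\Pr(\|\Gamma\|>3)\le e^{-cd}$.*

**Lemma A.3** (Chakrabarti and Regev [20]). *A public-coin protocol that distinguishes $\langle x,y\rangle\ge\sqrt Q$ from $\langle x,y\rangle\le-\sqrt Q$, for $x,y\in\{\pm1\}^Q$ and with error at most $1/3$, exchanges $\Omega(Q)$ bits.*

A *gate layer* is a direct sum of $1\times1$ and $2\times2$ contractions acting on consecutive coordinates.

**Lemma A.4.** *Every $N\times N$ contraction is a product of $4N+1$ gate layers.*

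*Proof.* Givens elimination writes a unitary matrix as a diagonal matrix times at most $2N$ layers of adjacent rotations [31]. Apply this to both unitary factors of a singular value decomposition, and absorb the diagonal phases into neighbouring layers. ∎

## Appendix B. Proof of Proposition 4.2

We construct homogeneous constraints $\mathsf Cv=0$, each involving mutually adjacent nodes, and take $A$ proportional to $\mathsf C^\dagger\mathsf C$.

**A fixed-point form.** Omit the index $i$. Put $E=\sigma I+\Sigma_A$ and
$$U=(I-E)(I+E)^{-1},\qquad V=(I-\Sigma_B)(I+\Sigma_B)^{-1}.$$
The matrix $V$ is unitary. Also $\|U\|\le1-c\sigma$, because $\|(I-E)z\|^2=\|(I+E)z\|^2-4\sigma\|z\|^2$.

Let $(E+\Sigma_B)X=F$, and set $\Pi=(I-\Sigma_B)X=(I+E)X-F$. Then $U(\Pi+F)+F=(I+\Sigma_B)X$. Hence $\Pi$ is the unique solution of
$$\Pi=V\big(U\Pi+(U+I)F\big). \tag{6}$$
Alice can recover $X=(I+E)^{-1}(\Pi+F)$ from it.

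**Distributing $n$ parameters over the grid.** Use two unknowns $u(x),u'(x)$ at each node. Impose that $u$ has zero differences along every coordinate direction except the first, and $u'$ along every direction except the second. At each *link node*, where $x_1\equiv x_2\pmod n$, impose $u(x)-u'(x)=0$. The solutions are
$$u(x)=z_{x_1\bmod n},\qquad u'(x)=z_{x_2\bmod n},\qquad z\in\mathbb C^n .$$

We claim that the nonzero singular values of these constraints are at least $c/L'$, where $L'=qL$. Let $\mathcal E$ be the sum of the squared constraint values. Let $\bar u_i$ be the mean of $u$ on the hyperplane $x_1=i$, and $\bar u'_i$ the mean of $u'$ on $x_2=i$. The Poincaré inequality on these hyperplanes gives
$$\|u-\bar u\|^2+\|u'-\bar u'\|^2\le CL'^2\mathcal E .$$
On a grid line, the sum of $|\phi|^2$ over points spaced $n$ apart is at most $C(\|\phi\|^2/n+n\|\partial\phi\|^2)$. This follows by comparing each point with a window of $n$ consecutive points. Applying it to $u-\bar u$ and $u'-\bar u'$ at the link nodes yields
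$$L'^{D-2}\sum_{i\equiv i'}|\bar u_i-\bar u'_{i'}|^2\le CL'^2\mathcal E/n .$$
A residue class has $g\ge L'/(2n)$ elements. If $z$ is the mean of its $\bar u_i$, its contribution to the sum equals $g\sum_i(|\bar u_i-z|^2+|\bar u'_i-z|^2)$. Hence $(u,u')$ is within squared distance $CL'^2\mathcal E$ of a solution, which proves the claim.

**One strip for each system.** Pair each even slab with the preceding odd slab. Their interfaces contain $k$ disjoint segments of $N$ nodes in the second coordinate direction. Extend each segment to a strip with $T=5N\le L$ layers on either side of its interface. Put $\alpha=\sqrt\gamma$. Three more unknowns per node form a feed and a loop.

*The feed* consists of vectors $f_1,\dots,f_T\in\mathbb C^N$ on Alice's layers, numbered towards the interface. The first $n_0$ entries of $f_1$ equal $\alpha u'$ at the same nodes, and its other entries vanish. Thus they read a known subvector $z'\in\mathbb C^{n_0}$ of $z$. Impose $f_{t+1}=G_tf_t$, with gate layers whose product is the contraction $[(U+I)F,\ 0]$. Lemma A.4 provides these layers.

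*The loop* consists of $4T$ vectors $p_t\in\mathbb C^N$, indexed cyclically. It runs from Alice's deepest layer to Bob's deepest layer on one unknown per node, and returns on another. Impose $p_{t+1}=G'_tp_t$, adding $\alpha f_T$ to the right side of the equation for $p_T$. The gate layers multiply to $U$ on Alice's outward part and to $V$ on Bob's outward part. All the others, including those crossing the interface, are identities.

Every unused unknown is constrained to vanish. The system is block triangular, with invertible feed and loop blocks. Its kernel is therefore parametrized by $z\in\mathbb C^n$. By (6), a kernel vector satisfies
$$p_1=\alpha^2\,\Pi z' . \tag{7}$$

**Admissibility.** The coefficients have modulus at most one, and each row and column of $\mathsf C$ has boundedly many of them. So $\|\mathsf C\|\le C_2$, with $C_2\ge1$ independent of $C_0$.

For $\alpha=0$ the system is a direct sum. A feed block has inverse of norm at most $T$. A loop block is $I-\mathsf G$ with $\|\mathsf G\|\le1$. Any $8T$ consecutive steps include all the factors of $U$ in order, so $\|\mathsf G^{8T}\|\le1-c\sigma$. Thus $\|(I-\mathsf G)^{-1}\|\le CN/\sigma$.

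The terms containing $\alpha$ perturb $\mathsf C$ by at most $\alpha$. Hence its $(n+1)$-st smallest singular value is at least
$$c\min\{1/(qL),\ \sigma/N\}-\sqrt\gamma\ \ge\ C_2\sqrt\gamma ,$$
if $c_0$ is small and $C_0$ is large. So $A=\mathsf C^\dagger\mathsf C/C_2^2$, $B=I$ and $\lambda_T=\gamma$ are admissible, and $\mathcal S=\ker\mathsf C$. A constraint with private coefficients involves only its owner's nodes. Each party can therefore form its own rows of $A$.

**Reading the output.** Let $Y_*$ be the kernel basis that maps $z$ to the corresponding solution. Then $1\le\|Y_*\|\le L^C$. Some $n$ of Alice's rows of $Y_*$ form the identity; a subscript $0$ denotes those rows.

If a run succeeds, every $y\in\operatorname{range}Y$ is within $\tau\|y\|$ of the kernel. Consequently $\|y-Y_*y_0\|\le2\tau\|Y_*\|\|y\|$. For $a_0$ large, $Y_0$ is thus invertible and
$$\|YY_0^{-1}-Y_*\|\le4\tau\|Y_*\|^2 .$$
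By (7), Alice obtains every $\Pi$, and hence every $X$, to error $\tau L^C$ from her own rows.

Finally, repeat the run $O(\Lambda)$ times. Alice selects an answer that lies within twice this error of more than half of the answers. Chernoff's bound gives the stated probability. ∎

## Appendix C. Proof of Proposition 4.3

We treat one matrix $H=H_A+H_B$ and write $j=j(H)$. All $k$ matrices are processed together. We build a matrix $Z$ whose near-kernel reveals $j$ and which has few other small singular values.

**A scalar chain.** For real $x$, let $\mathcal M(x)=\mathcal M_0+x\mathcal M_1$ be the square matrix that maps $y=(v_0,\dots,v_J,u_1,\dots,u_J)$ to the vector $e$ with entries
$$e_t=(a_t-x)u_t-\sqrt{2a_t}\,v_{t-1},\qquad e'_t=v_t+v_{t-1}-\sqrt{2a_t}\,u_t,\qquad e_*=v_J ,$$
for $1\le t\le J$. Row and column sums give $\|\mathcal M_0\|\le4$ and $\|\mathcal M_1\|\le1$. Let $\delta\le|x|\le1$. We use
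$$\frac{\sqrt{2a_t}}{a_t+|x|}\le|x|^{-1/2},\qquad |\omega_t|\le1,\quad\text{where }\ \omega_t=\frac{a_t-|x|}{a_t+|x|}.$$

For $x<0$, solve forwards:
$$u_t=\frac{\sqrt{2a_t}\,v_{t-1}+e_t}{a_t+|x|},\qquad v_t=\omega_tv_{t-1}+\frac{\sqrt{2a_t}\,e_t}{a_t+|x|}+e'_t .$$
This gives
$$y=\phi(x)v_0+\Psi(x)e,\qquad1\le\|\phi(x)\|^2\le CJ/|x|,\qquad\|\Psi(x)\|\le CJ/|x| . \tag{8}$$
The only nonzero entry of $\mathcal M(x)\phi(x)$ is $\prod_t\omega_t$. At least $\log_3(4/\theta)$ indices satisfy $a_t\le|x|\le2a_t$, and these have $|\omega_t|\le1/3$. Therefore
$$\|\mathcal M(x)\phi(x)\|\le\theta/4 . \tag{9}$$

For $x>0$, solve backwards from $v_J=e_*$:
$$u_t=\frac{\sqrt{2a_t}(v_t-e'_t)-e_t}{a_t+x},\qquad v_{t-1}=\omega_t(v_t-e'_t)-\frac{\sqrt{2a_t}\,e_t}{a_t+x}.$$
This gives
$$y=\Psi(x)e,\qquad v_0=\pi(x)e,\qquad\|\Psi(x)\|\le CJ/x,\qquad\|\pi(x)\|^2\le CJ/x . \tag{10}$$

**Removing most of the near-kernel.** Put $b=\lceil\sigma d+\Lambda^2\rceil$ and $r=j_0-2b$. By (5) and regularity, $r\ge d/4$ and $b\le j-r\le3b$. Let $S$ be a public $r\times d$ Gaussian matrix with entries of variance $1/d$. Then $\|S\|\le3$ except with probability $e^{-cd}$. With all $u_t,v_t\in\mathbb C^d$, define
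$$Zy=\big((\mathcal M_0\otimes I+\mathcal M_1\otimes H)y,\ \ Sv_0\big).$$
This matrix is a sum of two matrices of norm at most $8$, one known to each party.

*Claim.* With probability at least $0.95$:

- (a) $Z$ has $j-r$ singular values at most $\theta/4$;
- (b) all its other singular values are at least $\theta$;
- (c) at most $n'=\lceil C\Lambda^6b\rceil$ singular values are below $2\sigma$.

Work in an eigenbasis of $H$. Split $S=[S_-,S_+]$ and $v_0=(v_-,v_+)$ according to the signs of the eigenvalues. The matrices $S_-$ and $S_+$ are independent and Gaussian. Let $\Phi,\Psi,\boldsymbol\pi$ be the block matrices assembled from (8) and (10).

The vectors $\Phi z$ with $S_-z=0$ form a space of dimension $j-r$. On it, (9) gives $\|Zy\|\le(\theta/4)\|y\|$. This proves (a).

Next consider the subspace of codimension $j-r$ on which $v_-\perp\ker S_-$. Write $Zy=(e,f)$. Since $S_-v_-=f-S_+\boldsymbol\pi e$, on this subspace
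$$y=\mathcal L(e,f):=\Psi e+\Phi S_-^+(f-S_+\boldsymbol\pi e). \tag{11}$$
By Lemma A.1 and Markov's inequality, $\|S_-^+\|\le10d$ with probability $0.99$. Then $\|\mathcal L\|\le CJd/\delta\le1/\theta$. The min–max principle gives (b).

For (c), delete from $\Phi,\Psi,\boldsymbol\pi$ the blocks of eigenvalues with $|x|\le C_3J\sigma+1/d$, and mark the results by primes. By regularity there are at most $CJb$ such eigenvalues. The deletion therefore changes $\mathcal L$ by a matrix of rank at most $CJ^2b$. For large $C_3$ we have $\|\Psi'\|\le1/(4\sigma)$. Dyadic summation of condition 2 gives
$$\|\Phi'\|_F^2+\|\boldsymbol\pi'\|_F^2\le CJ\sum_{|x|>1/d}\frac1{|x|}\le CJ\Lambda d .$$
By Lemma A.1 and independence,
$$\mathbb E\big\|\Phi'S_-^+[-S_+\boldsymbol\pi',\ I]\big\|_F^2=\frac{d\,\|\Phi'\|_F^2\,\big(r+\frac rd\|\boldsymbol\pi'\|_F^2\big)}{j(j-r)}\le\frac{CJ^2\Lambda^2d^2}{b}.$$
With probability $0.99$, this matrix thus has at most $CJ^2\Lambda^2\sigma^2d^2/b\le C\Lambda^6b$ singular values above $1/(4\sigma)$. Hence $\mathcal L$ is within $1/(2\sigma)$ of a matrix of rank at most $C\Lambda^6b$. By (11), $\|Zy\|\ge2\sigma\|y\|$ on a subspace of codimension at most $n'$. This proves (c).

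**Measuring the near-kernel.** Put
$$R=\sigma^2(Z^\dagger Z+\sigma^2I)^{-1},\qquad\varepsilon=\frac{\theta^2}{\theta^2+\sigma^2}\in[\theta^2/2,\ \delta^2].$$
By the claim, $R$ has $j-r$ eigenvalues at least $1-\varepsilon/8$, and its other eigenvalues are at most $1-\varepsilon$. Its eigenspace $\mathcal T$ for eigenvalues above $1/5$ has dimension at most $n'$.

Let $G$ be Gaussian with $n'$ columns. With probability $1-o(1)$ we have $\|G\|\le L^2$, and the projection of $G$ on $\mathcal T$ has a right inverse of norm at most $L$. For $\ell=\lceil C\Lambda\rceil$, consider
$$\Xi=G^\dagger R^\ell\big(R-(1-\varepsilon/2)I\big)G .$$
By inertia, $\Xi$ has at most $j-r$ positive eigenvalues.

Conversely, let $v$ lie in the leading $(j-r)$-dimensional eigenspace of $R$. The right inverse gives a vector $z$, linear in $v$, such that $\|z\|\le L\|v\|$ and $Gz$ projects to $v$ on $\mathcal T$. Since $(1-\varepsilon/8)^\ell\ge2/3$,
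$$z^\dagger\Xi z\ge\frac\varepsilon4\|v\|^2-5^{-\ell}L^4\|z\|^2\ge\frac{\varepsilon}{8L^2}\|z\|^2 .$$
Thus $j-r$ is the number of eigenvalues of $\Xi$ above $\varepsilon/(16L^2)$. This number is unchanged by Hermitian perturbations of norm $\varepsilon/(20L^2)$.

**Implementation.** The vector $Ry$ is the first block of
$$\sigma\left(\sigma I+\begin{bmatrix}0&Z^\dagger\\-Z&0\end{bmatrix}\right)^{-1}\begin{bmatrix}y\\0\end{bmatrix}.$$
The skew-Hermitian matrix here has order at most $N$, and we pad it with zeros. After scaling the right sides, Proposition 4.2 lets Alice apply $R$ to $n_0$ columns at a time. Errors accumulate only additively, because $\|R\|\le1$. She therefore obtains $\Xi$ to error $\tau L^C$, which suffices if $a_0$ is large.

By (5), $\lceil n'/n_0\rceil=O(\Lambda^8)$, so computing $\Xi$ takes $O(\Lambda^9)$ uses of Proposition 4.2. For each $H$, the choice of $S$ and $G$ gives the correct count with probability at least $0.9$. A majority over $O(\Lambda)$ independent choices is correct for all $k$ matrices with probability $1-o(1)$. The probability that some $\|S\|$ exceeds $3$, or that some use of Proposition 4.2 fails, is also $o(1)$. The total number of runs is $O(\Lambda^{11})$. ∎
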